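# Implicit Smoothing of Next-token Prediction: From Memorized Supports to Unseen Continuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained by next-token prediction (NTP) with weak weight decay memorizes its corpus and gives almost no probability to unseen continuations. Existing theory describes the diverging logits that separate seen from unseen tokens. We determine how the remaining probability is divided among the unseen tokens. We study the unconstrained features model on a sampled corpus with recurring contexts and approximately low-rank population logits. Training subtracts an explicit discount from each nonzero count and returns it to the unseen pairs in proportion to $p(v\mid j)/\sqrt{p(v)}$, where $p$ is the *population* distribution. We prove this law as an oracle inequality that allows Zipfian frequencies, impossible continuations and misspecification. It holds at every local minimum. For balanced languages, embedding dimension polylogarithmic in the vocabulary size $V$ can suffice. If their probabilities are also approximately low rank, the law persists to the max-margin limit once the corpus size exceeds $V^2$ by a logarithmic factor, and the corresponding error term is sharp up to a logarithm. In that regime we also prove the conjectured closeness of the max-margin logits to the centered support matrix.

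## 1 Introduction

In any corpus, a context is followed by only a small part of the vocabulary. The NTP loss treats every other token as impossible, so an expressive model lowers its loss by sending their probabilities to zero. Zhao et al. (2024) described this process for freely optimized embeddings of dimension $d\ge V$. As weight decay vanishes, the logits fit the observed log-odds and diverge along a nuclear-norm max-margin matrix $L^{\rm mm}$. They conjectured that $L^{\rm mm}$ is close to the centered support matrix $\widetilde S$, and asked what prolonged training might achieve.

That description concerns the training set. Many unseen continuations are plausible and are missing only because the corpus is finite, yet $\widetilde S$ gives all unseen continuations of a context the same logit. This leads to our question:

> *When NTP has memorized its corpus, what does it predict for the continuations it never saw?*

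We show that it predicts the population distribution, up to an explicit factor that depends on word frequency. This information is carried by a bounded component of the logits, which a directional limit cannot detect.

### 1.1 Methodology

First, we treat the corpus as a sample from a distribution $p(v,j)$ on words $v$ and contexts $j$. The sparsity pattern is then random, and there is a ground truth to compare against.

Second, we study the *residual*, the difference between observed and predicted counts. At every local minimum, its operator norm is at most about $n\lambda$, where $n$ is the corpus size and $\lambda$ the weight decay.

Third, we build a dual certificate from the sampling noise. An entropy identity shows that the trained residual is close to this certificate.

### 1.2 Summary of findings

Let $N[v,j]$ be the observed counts, $\nu[v,j]$ their expectations, and $n_v$ the expected count of word $v$. Under the conditions of Section 4, we prove the following.

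**(C1) Implicit smoothing.** The counts predicted by the model are approximately
$$
Q^\star[v,j]=\begin{cases}N[v,j]-\theta_v,&N[v,j]>0,\\ \theta_v\,\nu[v,j],&N[v,j]=0,\end{cases}
\qquad \theta_v=\frac{n\lambda}{\sqrt{n_v}}. \tag{1}
$$
The error is small relative to the mass on unseen pairs, even when that mass is exponentially small.

**(C2) Benign overfitting.** For a balanced language, delete the memorized continuations, multiply the remaining probabilities by the square root of the word count, and renormalize. The result is consistent in total variation. This holds at every local minimum, including in dimensions $d\ll V$.

**(C3) Logit decomposition.** With $R=\log(1/\lambda)+O(\log n)$, the logits satisfy
$$
L\approx \underbrace{R\,\widetilde S}_{\text{memorized support}}+\underbrace{L^{\rm pop}}_{\text{population structure}},
$$
where $L^{\rm pop}$ is the column-centered version of $\log p(v\mid j)-\frac12\log p(v)$. Moreover, $L^{\rm mm}\approx\widetilde S$.

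**(C4) Cost of the max-margin limit.** Taking $\lambda\to0$ adds an error of order $V/\sqrt n$, up to logarithms. We prove a matching lower bound where this term dominates.

## 2 Related work

Three lines of work are closest to ours.

The first is the implicit bias of NTP. Thrampoulidis (2024) treats fixed context embeddings, and Zhao et al. (2024) treat trained ones. Zhao and Thrampoulidis (2025) extract semantics from the singular vectors of $\widetilde S$, and Zhao et al. (2026) study transient semantic geometry under one-hot labels. These papers do not identify the probabilities of unseen tokens. In linear classification, Soudry et al. (2018) relate the bounded part of the weights to the dual variables of the SVM. We identify the corresponding dual object for NTP with the population distribution.

The second is count-based language modeling. Levy and Goldberg (2014) connect embeddings to empirical pointwise mutual information (PMI), which is $-\infty$ on unseen pairs. Claim (C3) says that NTP fills these entries with the population PMI plus $\frac12\log p(v)$, up to column shifts. Equation (1) has the form of absolute discounting (Ney et al., 1994), with the truth as the back-off distribution. Regularization was linked to discounting in maximum-entropy models by Goodman (2004), and Dudík et al. (2007) develop the general duality. Those models use prescribed features, whereas here the features are learned.

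The third is low-rank estimation, including for count data (Negahban and Wainwright, 2011; Lafond, 2015; McRae and Davenport, 2021). These guarantees set the regularization at or above the noise level. We work below that level, where the estimator fits the noise. Our setting also differs from benign overfitting in regression (Bartlett et al., 2020): the entries on which we prove generalization appear in the training loss, with target zero.

## 3 Formulation

**Notations.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the operator, Frobenius, nuclear and entrywise $\ell_1$ norms. Row $v$ of a matrix $A$ is $A_v$, and $\|\cdot\|$ is the Euclidean norm. Logarithms and exponentials act entrywise. The centering matrix is $P=\mathbb I-\mathbf 1\mathbf 1^\top/V$. The constants $c,C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on the constant $B$ below. We assume $V$ is sufficiently large in terms of $B$.

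### 3.1 The corpus as a random sparse matrix

Let $p$ be a distribution on $[V]\times[m]$. Draw $n\sim\mathrm{Poisson}(\bar n)$ independent pairs from it. The counts $N[v,j]$ are then independent Poisson variables with means $\nu=\bar np$.

Let $S=\mathbb 1[N>0]$ and $\widetilde S=PS$. We write $\sum_{\rm in}$ and $\sum_{\rm off}$ for sums over entries with $S=1$ and $S=0$. The column and row sums of $N$ are $K_j$ and $\hat n_v$. Set
$$
n_v=\sum_j\nu[v,j],\quad a_v=\sqrt{n_v},\quad D=\min_vn_v,\quad Z=\sum_va_v,\quad k=\frac{DV}{m},\quad \varepsilon=\sqrt{\frac{V\log m}{m}}.
$$
Note that $Z\ge V\sqrt D=\sqrt{kmV}$. When word frequencies are comparable, $k$ is of the order of the average number of occurrences of a context. We average over pairs using
$$
\widetilde{\mathbb E}[f]=\frac1Z\sum_{v,j}\frac{\nu[v,j]}{a_v}f[v,j],
$$
and measure the density of the corpus by $\kappa=\widetilde{\mathbb E}[\nu]$.

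**Assumption 1 (Recurring contexts).** We have $m\ge V$, $k\ge\log^3m$, and for every $j$,
$$
\frac{V}{Bm}\le\sum_{v:\,\nu[v,j]\le1}p(j\mid v)\le\sum_vp(j\mid v)\le\frac{BV}{m}.
$$

The average of $\sum_vp(j\mid v)$ over $j$ is $V/m$, so this asks that contexts have comparable weight. Zero probabilities and very unequal word frequencies are allowed. Some results need more.

**Assumption 2 (Balanced language).** We have $m\ge V$, $\log^3m\le k\le\sqrt V$, and $B^{-1}\le mVp(v,j)\le B$ for all $v,j$. Also, $\|\log(mVp)\|_*\le\sqrt{rmV}$ for some $r\ge1$.

Assumption 2 implies Assumption 1 with $B^2$ in place of $B$. It also gives
$$
n_v\asymp D,\qquad \bar n\asymp mk=VD,\qquad Z\asymp V\sqrt D,\qquad \nu[v,j]\asymp\kappa\asymp k/V\le 1/k .
$$

For example, let $p(v,j)\propto\exp\langle u_v,y_j\rangle$ with $\|u_v\|\|y_j\|\le b$, in any dimension. Factoring through tensor powers shows that the matrix $[\langle u_v,y_j\rangle^t]$ has nuclear norm at most $b^t\sqrt{mV}$. Hence both $\log(mVp)$ and $mVp$ have nuclear norm at most $\sqrt{rmV}$, with $B$ and $r$ depending only on $b$.

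### 3.2 Unconstrained features model

Let $W\in\mathbb R^{V\times d}$ have rows $w_v$, and let $H\in\mathbb R^{d\times m}$ have columns $h_j$. The logits are $L=WH$, and $q(\cdot\mid j)$ is the softmax of column $j$. As in Zhao et al. (2024), the objective is
$$
-\frac1n\sum_{v,j}N[v,j]\log q(v\mid j)+\frac\lambda2\left(\|W\|_F^2+\|H\|_F^2\right). \tag{NTP-UFM}
$$

**Definition 1.** A *trained model* is a point where (NTP-UFM) has zero gradient and positive semidefinite Hessian.

Every local minimum is a trained model. So is the limit of gradient flow from almost every initialization. Indeed, the objective is analytic and coercive, and bounded gradient trajectories of analytic functions converge (Łojasiewicz, 1984). For a $C^1$ map with invertible Jacobian, the points that converge to linearly unstable fixed points form a null set (Lee et al., 2019), and this applies to the time-one map of the flow.

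The max-margin logits $L^{\rm mm}$ are the minimizers of $\|L\|_*$ under the following constraints: in each column, the in-support entries are equal and exceed every off-support entry by at least $1$.

### 3.3 Reformulation in terms of residuals

Define
$$
\tau=n\lambda,\qquad Q[v,j]=K_j\,q(v\mid j),\qquad A=\frac{N-Q}{\tau}.
$$
Thus $Q$ holds the predicted counts and $\mathbf 1^\top A=0$. Let $K=\max_jK_j$ and $M=\max_v\hat n_v$.

**Lemma 1.** *Suppose $\tau^2\le M$. Every trained model satisfies $\mathbf 1^\top L=0$, $\langle A,L\rangle\ge\|L\|_*$ and $\|A\|_{\rm op}\le1+\zeta$, where*
$$
\zeta=0\quad\text{if }d\ge V,\qquad \zeta=\frac{2(KM\log V)^2}{\tau^4d}\quad\text{if }d<V.
$$

The case $d\ge V$ is the standard rank-deficiency argument (see Zhu et al., 2021). For $d<V$ we adapt the averaging over perturbation directions of Mei et al. (2017).

## 4 Analysis of unseen continuations

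The discounts in (1) are $\theta_v=\tau/a_v$, and the largest is $\theta=\tau/\sqrt D$. We study the overfitting regime $\theta\le1/4$. Define
$$
R_v=\log\frac{m}{\tau a_v},\qquad R_-=\min_vR_v,\qquad R=\max_vR_v=\log\frac{V}{k\theta}.
$$
Under (1), $R_v$ is roughly the logit gap between contexts where $v$ was seen and contexts where it was not. Proofs are in the appendix.

### 4.1 The smoothing law

Let $I(x\|y)=x\log(x/y)-x+y\ge0$, summed entrywise for arrays. For $G\in\mathbb R^{V\times m}$, put
$$
\mathcal B(G)=\sum_v\frac{a_v}{Z}\,I\big(p(\cdot\mid v)\,\big\|\,e^{G_v}/m\big).
$$
This measures how well the logits $G$ approximate the population. It vanishes when $G[v,j]=\log(m\,p(j\mid v))$.

**Theorem 1.** *Let Assumption 1 hold, and fix any $G$ with entries at most $\sqrt V$ in absolute value. With probability at least $1-m^{-2}$, the following holds for all $d$, all $\lambda>0$ with $\theta\le1/4$ and $R_-\ge1$, and all trained models. Let*
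$$
\delta^2=\mathcal B(G)+\frac{\|G\|_*}{Z}+\frac1{\sqrt k}+\frac{1+\widetilde{\mathbb E}[G^2]}{R_-}+R\,(\varepsilon+\kappa+\zeta),
$$
*where $G^2$ is the entrywise square. If $\delta\le c$, then*
$$
\|Q-Q^\star\|_1\le C\,\delta\,\tau Z .
$$

Here $\tau Z$ is the scale of the mass on unseen pairs, because $\tau^{-1}\sum_{\rm off}Q^\star$ has expectation between $(1-\kappa)Z$ and $Z$. So $\delta$ is a relative error. Training does not use $G$, and we may choose whichever $G$ gives the best bound.

The mechanism is as follows. By Lemma 1, each row of $A$ has norm at most about $1$. Word $v$ has about $n_v$ seen entries, so each can carry a residual of about $1/\sqrt{n_v}$, which gives the discount. The same operator-norm bound makes $A$ nearly orthogonal to every low-rank pattern. The discounted mass must therefore reappear on unseen pairs with the same low-rank statistics.

As an example, take Zipf's law $p(v)\propto1/v$ and $p(j\mid v)=e^{G[v,j]}/m$, with $G$ bounded and of rank $r\ge1$. For $k\le V^{1/4}$ and $d\ge V$,
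$$
\delta^2\lesssim\sqrt{r/k}+1/R+R\big(\varepsilon+k/\sqrt V\big).
$$
If $k\gg r$ and $m\ge V^{1+\alpha}$ for a fixed $\alpha>0$, this tends to zero for all $\theta$ from $1/4$ down to $\exp(-V^{\beta})$, for some $\beta>0$.

### 4.2 Recovering the language from a memorizing model

Define
$$
\widetilde q(v\mid j)\ \propto\ \mathbb 1[N[v,j]=0]\,\sqrt{\hat n_v}\;q(v\mid j).
$$
This predictor uses only the probabilities that the loss pushes to zero.

**Corollary 1.** *Let Assumption 2 hold. With probability at least $1-m^{-2}$, the following holds for every trained model with $0<\theta\le1/4$. If*
$$
\delta^2=\sqrt{\frac rk}+\frac1R+R\left(\varepsilon+\frac kV+\mathbb 1[d<V]\,\frac{k^2\log^2V}{\theta^4d}\right)\le c,
$$
*then*
$$
\|Q-N\|_1\lesssim\theta\,\bar n\qquad\text{and}\qquad\frac1m\sum_j\|\widetilde q(\cdot\mid j)-p(\cdot\mid j)\|_1\lesssim\delta .
$$

For instance, take $r$ bounded, $m\asymp V^{1.1}$, $k\asymp\log^4V$, $\theta=1/\log V$, and $d$ a sufficiently large power of $\log V$. Then $q$ approaches the empirical distribution while $\widetilde q$ approaches the population distribution.

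### 4.3 The max-margin limit and the geometry of logits

The bound in Theorem 1 grows with $R$, so it does not reach $\lambda\to0$. A more accurate certificate removes this restriction for large corpora. Put
$$
\omega^2=\frac{V^2\log m}{mk},\qquad L^{\rm pop}=P\Big[\log p(v\mid j)-\tfrac12\log p(v)\Big]_{v,j}.
$$

**Theorem 2.** *Let Assumption 2 hold. Suppose also that $\|mVp\|_*\le\sqrt{rmV}$, $d\ge V$ and $\sqrt{r/k}+\omega^2\le c$. With probability at least $1-m^{-2}$, every trained model with $0<\theta\le1/4$ satisfies (i) and (ii), with $\delta^2=\sqrt{r/k}+\omega^2+1/R$, and every max-margin solution satisfies (iii):*

- *(i) $\|Q-Q^\star\|_1\lesssim\delta\,\tau Z$;*
- *(ii) $\|L-R\widetilde S-L^{\rm pop}\|_1\lesssim\delta\,(mV+R\bar n)$;*
- *(iii) $\|L^{\rm mm}-\widetilde S\|_1\lesssim\big(\sqrt{r/k}+\omega^2\big)\|\widetilde S\|_1$.*

Part (iii) proves the approximation conjectured by Zhao et al. (2024) for these sampled languages, in entrywise norm.

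Part (ii) shows when that approximation describes the actual logits. We have $\|R\widetilde S\|_1\asymp Rmk$. If the entries of $L^{\rm pop}$ are typically of order one, then $L^{\rm pop}$ is the larger component until $R\asymp V/k$. Up to that point, which corresponds to exponentially small weight decay, most entries of $L$ are close to those of $L^{\rm pop}$.

### 4.4 On the corpus size required in the limit

**Theorem 3.** *In the setting of Theorem 2, suppose $\omega^2\ge\sqrt{r/k}$. With probability at least $1-m^{-2}$, every trained model with $R\ge V/k$ satisfies*
$$
\frac{\omega}{\log m}\ \lesssim\ \frac1{\tau Z}\sum\nolimits_{\rm off}|Q-Q^\star|\ \lesssim\ \omega .
$$

The end of the regularization path can therefore be much less accurate than its interior. Take $r$ bounded, $k=\sqrt V$, and $\omega$ a small constant. At $R=V^{1/8}$, Theorem 1 gives relative error $O(V^{-1/16})$. As $\lambda\to0$ on the same corpus, the error is at least of order $1/\log V$.

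## 5 Concluding remarks: Limitations and future work

A model can memorize its corpus and still encode the population distribution in the probabilities it assigns to unseen tokens. Equation (1) describes both effects. Four limitations remain.

First, contexts must recur, and the guarantees are averages over the training contexts. Generalization to new contexts requires a model that ties their embeddings together.

Second, Theorem 3 covers corpora of size at least a constant times $V^2\log m$. We do not determine the max-margin limit for smaller corpora, although Theorem 1 covers a long part of the path there.

Third, the max-margin results and the polylogarithmic dimension bound use balanced frequencies. Our logit estimates are entrywise and do not by themselves control the Gram matrices of the embeddings.

Fourth, we analyze training with weight decay in the unconstrained features model, and we report no experiments. Whether (1) also describes unregularized training, or overtrained transformers, remains open.

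## A Proofs

### A.1 Auxiliary inequalities

**Entropy.** With $t=\log(y/x)$, we have $I(x\|y)=x(e^t-1-t)$. Hence $I(x\|y)\gtrsim x\min(s^2,|s|)$ for both $s=t$ and $s=e^t-1$. For $0<\delta\le1$ we have $|s|\le\delta+\min(s^2,|s|)/\delta$, so
$$
|x-y|+x\,|\log(y/x)|\lesssim\delta x+I(x\|y)/\delta. \tag{2}
$$
This extends to $x=0$ by continuity. For $0\le x\le2y$ and $z>0$, with $0/0=0$, we also have
$$
I(x\|z)\lesssim I(y\|z)+(x-y)^2/y. \tag{3}
$$
To see this, write $I(x\|z)=I(x\|y)+I(y\|z)+(x-y)t$ with $t=\log(y/z)$. Then use $I(x\|y)\le(x-y)^2/y$ and $|x-y||t|\le(x-y)^2/y+y\min(t^2,|t|)$.

**Concentration.** Let $\rho=\mathbb ES=1-e^{-\nu}$. Entrywise, $\rho\le\nu$ and $\nu-\rho\le\nu\min(\nu,1)$. Since $n_v\ge D\ge k\ge\log^3m$, each event below fails with probability at most $m^{-10}$, by Bernstein's inequality and Poisson tail bounds.

- **(E1)** $K_j\ge1$, since $\mathbb EK_j\ge k/B$. Under Assumption 2, also $K_j\lesssim k$.
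- **(E2)** Each of $\hat n_v$, $\sum_jS[v,j]$ and $\sum_jS[v,j]\rho[v,j]$ is within $C\sqrt{n_v\log m}\le C\varepsilon n_v$ of its mean.
- **(E3)** $\sum_{\rm in}G[v,j]^2/a_v\lesssim Z(1+\widetilde{\mathbb E}[G^2])$. Here each term is at most $V/\sqrt D$, and the mean is at most $Z\widetilde{\mathbb E}[G^2]$.
- **(E4)** For deterministic $\sigma_v\in[a_v/2,a_v]$, column $x_j$ of the matrix $X[v,j]=(S-\rho)[v,j]/\sigma_v$ satisfies $|\mathbf 1^\top x_j|\lesssim\sqrt{k\log m/D}$ and $\|x_j\|^2\lesssim V/m$. Here the entries are $O(D^{-1/2})$, and their variances sum to $O(V/m)=O(k/D)$.

We use $O(m)$ such events and a bounded number of further events of failure probability at most $m^{-5}$. None depends on $\lambda$ or $d$. We work on their intersection, which has probability at least $1-m^{-2}$. On it, $\theta\le1/4$ implies $\tau^2\le M$, so Lemma 1 applies.

**Lemma 2.** *Suppose $\varepsilon\le1$. Let $y_1,\dots,y_m\in\mathbb R^V$ be independent, with $\sum_j\mathbb Ey_jy_j^\top\preceq\mathbb I$. Suppose $\|y_j\|^2\lesssim m^3$ always, and $\|y_j\|^2\le CV/m$ with probability at least $1-m^{-10}$. Then, with probability at least $1-m^{-5}$,*
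$$
\Big\|\sum_j\big(y_jy_j^\top-\mathbb Ey_jy_j^\top\big)\Big\|_{\rm op}\lesssim\varepsilon.
$$

*Proof.* Replace $y_j$ by zero when $\|y_j\|^2>CV/m$. This changes the sum with probability at most $m^{-9}$ and changes its mean by $O(m^{-6})$.

The matrix Bernstein inequality (Tropp, 2012) concerns independent centered symmetric $V\times V$ matrices $M_j$ with $\|M_j\|_{\rm op}\le b$ and $\|\sum_j\mathbb EM_j^2\|_{\rm op}\le s^2$. It states that
$$
\Pr\Big(\Big\|\sum_jM_j\Big\|_{\rm op}\ge t\Big)\le2V\exp\Big(-\frac{t^2}{2s^2+2bt/3}\Big).
$$
For the truncated vectors, $b,s^2\lesssim V/m$. Take $t$ to be a large multiple of $\varepsilon$. ∎

### A.2 Proof of Lemma 1

Multiply the objective by $n$. Stationarity gives $W=AH^\top$ and $H=W^\top A$. Therefore $\mathbf 1^\top W=0$ and
$$
\langle A,L\rangle=\|W\|_F^2=\|H\|_F^2\ge\|L\|_*.
$$

Let $u,y$ be unit vectors with $u^\top Ay=\|A\|_{\rm op}$, and let $g\in\mathbb R^d$ be a unit vector. Apply the Hessian condition in the direction $(ug^\top,gy^\top)$. The softmax Hessian gives a variance, which we bound by a second moment:
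$$
2\tau(\|A\|_{\rm op}-1)\le\sum_{v,j}Q[v,j]\big(u_v\langle g,h_j\rangle+y_j\langle w_v,g\rangle\big)^2. \tag{4}
$$

If $d\ge V$, then $\operatorname{rank}W\le V-1<d$, so we can choose $g$ with $Wg=0$. Then $g^\top H=0$ as well, and (4) gives $\|A\|_{\rm op}\le1$.

For $d<V$, we first bound the embeddings. Let $f_j\ge0$ be the unnormalized loss of column $j$, as a function of its logits. By convexity,
$$
\tau\|h_j\|^2=-\langle\nabla f_j(Wh_j),Wh_j\rangle\le f_j(0)\le K\log V.
$$
Put $h^2=K\log V/\tau$. Since $L$ is centered, Jensen's inequality gives $Q[v,j]\le K_je^{L[v,j]}/V$. Together with $x\log(x/z)\ge x-z$, this gives $Q[v,j]L[v,j]\ge Q[v,j]-K_j/V$.

Now $\tau\|w_v\|^2=\sum_j(N-Q)[v,j]L[v,j]$ and $n/V\le M$, so
$$
\tau\|w_v\|^2+\sum_jQ[v,j]\le Mh\|w_v\|+M\le\frac\tau2\|w_v\|^2+\frac{M^2h^2}{2\tau}+M.
$$
Using $\tau^2\le M$ and $\log V\ge2$, we obtain
$$
\frac\tau2\|w_v\|^2+\sum_jQ[v,j]\le\Phi:=\frac{M^2K\log V}{\tau^2}.
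$$
Finally, apply $(a+b)^2\le2a^2+2b^2$ in (4) and sum over an orthonormal basis of vectors $g$:
$$
\tau d(\|A\|_{\rm op}-1)\le h^2\Phi+\frac{2K\Phi}{\tau}\le\frac{2K\Phi\log V}{\tau}.
$$
This is the claimed bound. ∎

### A.3 A comparison inequality

Call $A^\circ$ a *certificate* if $\mathbf 1^\top A^\circ=0$, $\|A^\circ\|_{\rm op}\le1$, $A^\circ\le0$ off the support, and $\tau|A^\circ|\le1/2$ on it. Then $Q^\circ=N-\tau A^\circ$ is nonnegative, and is at least $1/2$ on the support.

**Proposition 1.** *Suppose all $K_j\ge1$, $R_-\ge1$, and the conclusions of Lemma 1 hold with $\zeta\le1$. Let $A^\circ$ be a certificate and $G$ any matrix. Write $S=\operatorname{diag}(\sigma)U+\Xi$, where $\sigma_v\in[a_v/2,a_v]$. Define*
$$
\gamma_v(A')=(1-\|A'_v\|^2)_++\|A'_v-U_v\|^2,\qquad J=\sum\nolimits_{\rm off}I\Big(|A^\circ[v,j]|\,\Big\|\,\frac{a_v}{m}e^{G[v,j]}\Big).
$$
*Then*
$$
\begin{aligned}
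\frac{I(Q^\circ\|Q)}{\tau}+R_-\sum_va_v\gamma_v(A)\lesssim{}& J+\|G\|_*+\frac Z{\sqrt k}+\frac1{R_-}\sum\nolimits_{\rm in}\frac{N[v,j]+G[v,j]^2}{a_v}\\
&+R\Big(\|\Xi\|_*+\zeta Z+\sum_va_v\gamma_v(A^\circ)\Big).
\end{aligned}
$$

*Proof.* Let $Q'$ equal $Q^\circ$ on the support and $\tau a_ve^{G[v,j]}/m$ off it. Then $I(Q^\circ\|Q')=\tau J$. Direct expansion gives
$$
I(Q\|Q')+I(Q^\circ\|Q)=I(Q^\circ\|Q')+\langle Q-Q^\circ,\log Q-\log Q'\rangle.
$$
Put $E=A-A^\circ$. Then $Q-Q^\circ=-\tau E$, $\mathbf 1^\top E=0$ and $\|E\|_{\rm op}\le3$. The matrices $\log Q$ and $L$ differ by a constant in each column, so
$$
\langle E,\log Q\rangle=\langle A,L\rangle-\langle A^\circ,L\rangle\ge\|L\|_*-\|L\|_*=0.
$$
Consequently,
$$
I(Q^\circ\|Q)/\tau\le J+\langle E,\log Q'\rangle. \tag{5}
$$

We decompose
$$
\log Q'[v,j]=G[v,j]-R_v+R_v\Xi[v,j]+R_v\sigma_vU[v,j]+Y[v,j],
$$
where $Y=\log Q^\circ-G$ on the support and $Y=0$ elsewhere. We pair each of the five terms with $E$.

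1. The first contributes at most $3\|G\|_*$.
2. We have $-R_v=-R+\log(a_v/\sqrt D)$, and constants are orthogonal to $E$. Since $\log^2x\le x$ for $x\ge1$, the remaining rank-one matrix has nuclear norm at most $(mZ/\sqrt D)^{1/2}\le Z/\sqrt k$. It contributes at most $3Z/\sqrt k$.
3. The third contributes at most $3R\|\Xi\|_*$.
4. Expanding squares, and using $\|A^\circ_v\|\le1$ and $\|A_v\|^2\le1+3\zeta$, gives
$$
\langle E_v,U_v\rangle\le\tfrac12\big(\gamma_v(A^\circ)-\gamma_v(A)+3\zeta\big).
$$
5. Since $\|E_v\|^2\le2\gamma_v(A)+2\gamma_v(A^\circ)$, Young's inequality gives
$$
\langle E_v,Y_v\rangle\le\frac{R_v\sigma_v}4\big(\gamma_v(A)+\gamma_v(A^\circ)\big)+\frac{2\|Y_v\|^2}{R_v\sigma_v}.
$$

On the support, $|Q^\circ-N|\le1/2$, so $Y[v,j]^2\lesssim N[v,j]+G[v,j]^2$. Substitute these bounds into (5). The total coefficient of $\gamma_v(A)$ is $-R_v\sigma_v/4$, and moving these terms to the left proves the proposition. ∎

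### A.4 Proof of Theorem 1

Since $R\ge1$ and $\delta\le c$, the quantities $\varepsilon,\kappa,\zeta$ are small. Put $\eta=\varepsilon+\sqrt{\log m/k}$, so that $\eta\lesssim\delta$.

**Step 1: the certificate.** Take $\sigma_v=a_v$ in (E4). Let $s_j$ be the vector of variances of $x_j$, so $s_j(v)=\rho[v,j](1-\rho[v,j])/n_v$. By Assumption 1, $\ell_j:=\mathbf 1^\top s_j\asymp k/D$. Define
$$
\tilde x_j=x_j-t_js_j,\qquad t_j=\mathbf 1^\top x_j/\ell_j.
$$
Then $\mathbf 1^\top\tilde x_j=0$ and
$$
\sum_j\mathbb E\tilde x_j\tilde x_j^\top=\sum_j\Big(\operatorname{diag}(s_j)-\frac{s_js_j^\top}{\ell_j}\Big)\preceq\mathbb I.
$$

We always have $s_j(v)\le|x_j(v)|/\sqrt D$ and $|t_j|\lesssim V\sqrt D$. Hence $\|\tilde x_j\|^2\lesssim m^3$. On (E4), $|t_j|\lesssim\sqrt{D\log m/k}$, so
$$
\tilde x_j(v)=x_j(v)\big(1+O(\sqrt{\log m/k})\big),\qquad \|\tilde x_j\|^2\lesssim V/m.
$$
By Lemma 2, $A^\circ=[\tilde x_1,\dots,\tilde x_m]/(1+C\varepsilon)$ has operator norm at most $1$ for a suitable $C$. Entrywise, $A^\circ=X(1+O(\eta))$. Since $\theta\le1/4$, it is a certificate.

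**Step 2: the terms in Proposition 1.** Take $U[v,j]=S[v,j]/a_v$ and $\Xi=0$. Suppressing the index $[v,j]$, off the support we have
$$
\Big||A^\circ|-\frac{\nu}{a_v}\Big|\lesssim\frac\nu{a_v}\big(\eta+\min(\nu,1)\big),\qquad |A^\circ|\le\frac{2\nu}{a_v}. \tag{6}
$$
By (3), $J\lesssim Z(\mathcal B(G)+\eta^2+\kappa)$.

On the support, $|t_j|\le\sqrt D$ gives $A^\circ\ge(1-2\rho-C\varepsilon)/a_v$. Therefore
$$
\begin{aligned}
\gamma_v(A^\circ)&=1+\|U_v\|^2-2\langle A^\circ_v,U_v\rangle\\
&\le1-\frac{1-2C\varepsilon}{n_v}\sum_jS[v,j]+\frac4{n_v}\sum_jS[v,j]\rho[v,j]\ \lesssim\ \varepsilon+\frac1{n_v}\sum_j\nu[v,j]^2,
\end{aligned}
$$
where the last step uses (E2). Thus $\sum_va_v\gamma_v(A^\circ)\lesssim Z(\varepsilon+\kappa)$.

By (E2) and (E3), the in-support sum in Proposition 1 is $O\big(Z(1+\widetilde{\mathbb E}[G^2])\big)$. Altogether,
$$
I(Q^\circ\|Q)/\tau+\sum_va_v\|A_v-U_v\|^2\lesssim\delta^2Z. \tag{7}
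$$

**Step 3: conclusion.** We have $\sum_{\rm off}Q^\circ\le2\tau Z$. So (2) and (7) give $\sum_{\rm off}|Q-Q^\circ|\lesssim\delta\tau Z$. By (6), $\sum_{\rm off}|Q^\circ-Q^\star|\lesssim(\eta+\kappa)\tau Z\lesssim\delta\tau Z$.

On the support, $Q^\star=N-\tau U$. Row $v$ has $O(n_v)$ in-support entries, so two applications of Cauchy–Schwarz and (7) give
$$
\sum\nolimits_{\rm in}|Q-Q^\star|\lesssim\tau\sum_va_v\|A_v-U_v\|\lesssim\delta\tau Z. \qquad\blacksquare
$$

### A.5 Proof of Corollary 1

Take $G[v,j]=\log(m\,p(j\mid v))$. This matrix is bounded and differs from $\log(mVp)$ by a bounded matrix of rank at most one. Hence $\mathcal B(G)=0$ and $\|G\|_*/Z\lesssim\sqrt{r/k}$. Also $R_-\asymp R$, $K\lesssim k$ and $M\lesssim D$. Theorem 1 therefore gives $\|Q-Q^\star\|_1\lesssim\delta\tau Z$.

Since $\|Q^\star-N\|_1\lesssim\tau Z\asymp\theta\bar n$, the first claim follows.

For the second, let $\hat\nu[v,j]=(1-S[v,j])\sqrt{\hat n_v}\,Q[v,j]/\tau$. By (E2),
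$$
\|\hat\nu-\nu\|_1\lesssim\delta Z\sqrt D+\varepsilon\bar n+\sum\nolimits_{\rm in}\nu\lesssim\delta\bar n.
$$
Normalizing the columns of $\hat\nu$ and $\nu$ gives $\widetilde q(\cdot\mid j)$ and $p(\cdot\mid j)$. Nonzero nonnegative vectors satisfy
$$
\Big\|\frac x{\|x\|_1}-\frac y{\|y\|_1}\Big\|_1\le\frac{2\|x-y\|_1}{\|y\|_1},
$$
and each column of $\nu$ has sum $\asymp\bar n/m$. Averaging over $j$ proves the claim. ∎

### A.6 Proof of Theorem 2

Now take $\sigma_v^2=\sum_j\rho[v,j](1-\rho[v,j])=n_v(1-O(\kappa))$ in (E4). Then $\mathbb EXX^\top=\mathbb I$ and $\mathbb EX[v,j]^2\asymp1/m$. Put
$$
\Delta=XX^\top-\mathbb I,\qquad b_0=\frac{k}{V\sqrt D}=\sqrt{\frac{k}{mV}},\qquad \eta=\omega+\sqrt{\frac{\log m}k}.
$$
Off the support $-X[v,j]\asymp b_0$, and on it $X[v,j]\asymp D^{-1/2}$. By (E1), $\|x_j\|_1\lesssim k/\sqrt D$. Lemma 2 gives
$$
\|\Delta\|_{\rm op}\lesssim\varepsilon=\omega\sqrt{k/V},\qquad\text{hence}\qquad\|\Delta\|_F^2\lesssim k\omega^2. \tag{8}
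$$

**Lemma 3.** *With probability at least $1-m^{-5}$, for all $v,j$,*
$$
|(\Delta X)[v,j]|\lesssim\omega\big(b_0+|X[v,j]|/\sqrt V\big).
$$

*Proof.* Write $(\Delta X)[v,j]=\sum_i\xi_i$, where
$$
\xi_i=X[v,i]\langle x_i,x_j\rangle-\big(\mathbb EX[v,i]^2\big)X[v,j].
$$
Condition on a column $x_j$ with $\|x_j\|^2\lesssim V/m$ and $\|x_j\|_1\lesssim k/\sqrt D$. The term $i=j$ satisfies $|\xi_j|\lesssim(V/m)|X[v,j]|\le\omega|X[v,j]|/\sqrt V$.

The other terms are independent and centered, and are bounded by $C\|x_j\|_1/D\lesssim kD^{-3/2}$. The entries of $x_i$ are independent and centered, so cross terms vanish and
$$
\mathbb E\xi_i^2\le\sum_zX[z,j]^2\,\mathbb E\big[X[v,i]^2X[z,i]^2\big]\lesssim\frac{\|x_j\|^2}{m^2}+\frac{X[v,j]^2}{mD}.
$$
By Bernstein's inequality, with probability at least $1-m^{-10}$,
$$
\Big|\sum_{i\ne j}\xi_i\Big|\lesssim\frac{\sqrt{V\log m}}m+|X[v,j]|\sqrt{\frac{\log m}D}+\frac{k\log m}{D^{3/2}}=\omega b_0+\frac{\omega|X[v,j]|}{\sqrt V}+\omega^2b_0 .
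$$
A union bound finishes the proof. ∎

**The certificate.** Zhao et al. (2024) test optimality using the polar factor of $\widetilde S$. We instead take one Newton–Schulz step (Björck and Bowie, 1971) toward the polar factor of $X$:
$$
X'=(\mathbb I-\Delta/2)X,\qquad A^\circ=PX'.
$$
We have $X'X'^\top=\mathbb I-\frac34\Delta^2+\frac14\Delta^3$. By (8), this lies between $\mathbb I-\Delta^2$ and $\mathbb I$. Thus $\|A^\circ\|_{\rm op}\le1$. Since $\mathbb I-P$ is a rank-one projection, also $\|X'-A^\circ\|_F\le1$.

By Lemma 3, $X'=X(1+O(\omega))$ entrywise. The mean of column $j$ of $X'$ has absolute value at most $(|\mathbf 1^\top x_j|+C\omega\|x_j\|_1)/V\lesssim\eta b_0$. Hence $A^\circ=X(1+O(\eta))$ entrywise, and $A^\circ$ is a certificate.

Use Proposition 1 with $U=X$, $\Xi=\rho$, and $G$ as in Section A.5. The preceding bounds give
$$
\sum_v\gamma_v(A^\circ)=V-\|A^\circ\|_F^2+\|A^\circ-X\|_F^2\lesssim1+\|\Delta\|_F^2\lesssim1+k\omega^2. \tag{9}
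$$
Since $k\le\sqrt V$,
$$
\|\rho\|_*\le\|\nu\|_*+\sqrt V\|\nu-\rho\|_F\lesssim\kappa\sqrt{mV}\big(\sqrt r+\kappa\sqrt V\big)\lesssim\sqrt{rkD}. \tag{10}
$$
Off the support, $|A^\circ|=(\nu/a_v)(1+O(\eta+\kappa))$, so $J\lesssim(\eta+\kappa)^2Z$. Moreover, $\eta+\kappa\lesssim\delta$, and $\delta\le1$ because $R\ge\frac12\log V$. With
$$
\Gamma:=\sum_v\gamma_v(A)=\operatorname{tr}(\mathbb I-AA^\top)+\|A-X\|_F^2,
$$
Proposition 1 yields
$$
\frac{I(Q^\circ\|Q)}{\tau Z}+\frac RV\,\Gamma\lesssim\delta^2\Big(1+\frac{Rk}V\Big). \tag{11}
$$

**Statement (i).** Entrywise, $(N-Q^\star)/\tau=X(1+O(\kappa))$, and $\|X\|_1\lesssim Z$. So it suffices to show $\|A-X\|_1\lesssim\delta Z$.

If $Rk\ge V$, then (11) gives $\Gamma\lesssim\delta^2k$, and $\|A-X\|_1\le\sqrt{mV\Gamma}\lesssim\delta Z$.

If $Rk<V$, then $\Gamma\lesssim\delta^2V$. The $O(VD)$ in-support entries contribute $O(\sqrt{VD\Gamma})=O(\delta Z)$. Off the support, (2) and (11) give $\sum_{\rm off}|A-A^\circ|\lesssim\delta Z$. Finally, $\|A^\circ-X\|_1\lesssim\eta Z$.

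**Statement (ii).** Every entry of $Q^\circ$ is at least $c\tau b_0\asymp\tau Z/(mV)$. With $s=\log(Q/Q^\circ)$, inequality (11) therefore gives
$$
\sum_{v,j}\min\big(s[v,j]^2,|s[v,j]|\big)\lesssim\delta^2(mV+Rmk).
$$
As in the derivation of (2), this implies $\|\log Q-\log Q^\circ\|_1\lesssim\delta(mV+Rmk)$.

Let $\Lambda[v,j]=\log(\theta_v\nu[v,j])=-R+O(1)$. Off the support, $\log Q^\circ=\Lambda+O(\eta+\kappa)$. On it, $\log Q^\circ=\Lambda+R+O(N)$. Thus
$$
\|\log Q^\circ-\Lambda-RS\|_1\lesssim(\eta+\kappa)mV+\bar n\lesssim\delta mV.
$$
Now multiply by $P$, which at most doubles $\ell_1$ norms. The statement follows from $P\log Q=L$ and $P\Lambda=L^{\rm pop}$.

**Statement (iii).** Centering preserves the max-margin constraints. It strictly lowers the nuclear norm of an uncentered $L$, because $L^\top L-(PL)^\top PL$ is then nonzero and positive semidefinite. Hence $L^{\rm mm}=P(S-T)$ for some $T\ge0$ that vanishes on the support. Since $S$ is feasible,
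$$
\langle A^\circ,S\rangle+\langle|A^\circ|,T\rangle=\langle A^\circ,L^{\rm mm}\rangle\le\|L^{\rm mm}\|_*\le\|S\|_*\le\sum_v\sigma_v\|X_v\|+\|\rho\|_*.
$$
We also have
$$
\langle A^\circ,S\rangle\ge\sum_v\sigma_v\langle A^\circ_v,X_v\rangle-\|\rho\|_*,\qquad \|X_v\|-\langle A^\circ_v,X_v\rangle\le\tfrac12\gamma_v(A^\circ).
$$
By (9) and (10), $b_0\|T\|_1\lesssim\sqrt D(\sqrt{rk}+k\omega^2)$. That is, $\|T\|_1\lesssim VD(\sqrt{r/k}+\omega^2)$. Since $\|\widetilde S\|_1\asymp VD$ by (E1) and (E2), the statement follows. ∎

### A.7 Proof of Theorem 3

The condition $R\ge V/k$ implies $\theta\le1/4$ and $1/R\le1/k\le\omega^2$. So $\delta\asymp\omega$, and Theorem 2 gives the upper bound. By (11), $\Gamma\lesssim k\omega^2$.

**Step 1: $\Delta$ is large.** For $v\ne z$, the entry $\Delta[v,z]=\sum_jX[v,j]X[z,j]$ has second moment $\asymp1/m$. Its fourth moment is $O(m^{-2}+m^{-1}D^{-2})=O(m^{-2})$, because $\omega\le1$ implies $D^2\ge m$. By the Paley–Zygmund inequality, $\Delta[v,z]^2\ge c/m$ with probability at least $c$.

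Take two disjoint sets of $\lfloor V/2\rfloor$ words, and partition the pairs between them into perfect matchings. The entries within one matching are independent. Hoeffding's inequality and a union bound over the matchings give
$$
\|\Delta\|_F^2\gtrsim V^2/m=k\omega^2/\log m \tag{12}
$$
except with probability $Ve^{-cV}$. This is at most $m^{-5}$, since $V\ge k^2\ge\log^6m$.

**Step 2: the residual must cancel $\Delta$.** Put $F=A-X$. Then
$$
AA^\top-\mathbb I=\Delta+FX^\top+XF^\top+FF^\top.
$$
Take the inner product with $\Delta$. The matrices $\mathbb I-AA^\top$ and $FF^\top$ are positive semidefinite with total trace $\Gamma$, so
$$
2|\langle F,\Delta X\rangle|\ge\|\Delta\|_F^2-\|\Delta\|_{\rm op}\Gamma. \tag{13}
$$
By (8), $\|\Delta\|_{\rm op}\Gamma\lesssim\sqrt k\,\omega^2$.

**Step 3: the cancellation occurs off the support.** By Lemma 3, each of the $O(VD)$ in-support entries of $\Delta X$ is $O(\omega/\sqrt{VD})$. They contribute at most $C\omega\|F\|_F\lesssim\sqrt k\,\omega^2$ to the inner product.

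Since $k\ge\log^3m$, terms of order $\sqrt k\,\omega^2$ are negligible compared with (12). Off the support, Lemma 3 gives $|\Delta X|\lesssim\omega b_0$. So (13) implies
$$
\sum\nolimits_{\rm off}|F|\gtrsim\frac{k\omega}{b_0\log m}\asymp\frac{\omega Z}{\log m}.
$$
Finally, $\sum_{\rm off}|Q-Q^\star|/\tau\ge\sum_{\rm off}|F|-C\kappa Z$. The last term is negligible because $\kappa\lesssim1/k$ and $\omega\ge k^{-1/4}$. This proves the lower bound. ∎
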